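\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\impl}{\supset}
\newcommand{\seq}[2]{#1\Rightarrow #2}
\newcommand{\Sol}{\mathcal S}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\coin}{\mathsf{coin}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\pump}{\mathsf{pump}}
\newcommand{\mult}{\mathsf{mult}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\hp}{\mathsf{hp}}
\newcommand{\kw}[1]{\textbf{#1}}

\title{Random Proof Search in Simply-Typed Lambda-Calculus\\ and the Power of Co-contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

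\begin{abstract}
Search for a long normal inhabitant of a simple type by choosing each head variable uniformly among the eligible ones, without backtracking. We determine exactly how the probability of success can depend on the number $n\geq1$ of copies of a hypothesis. Apart from the zero sequence, the sequences that occur are the uniformly left-c.e.\ sequences of probabilities with an inverse polynomial lower bound, and types of rank~4 suffice. Consequently, the success probabilities of simple types are exactly the left-c.e.\ reals in $[0,1]$. There is a fixed family of logically equivalent types, differing only in $n$, for which almost-sure success is $\Pi^0_2$-complete and the probability of success cannot be approximated. Among non-branching types, rank~4 is the least at which these two problems are unsolvable.
\end{abstract}

\section{Introduction}

This paper is about a quantitative form of the inhabitation problem for the simply-typed $\lambda$-calculus: ``how likely is a blind search to find an inhabitant of type $A$?''. The search is the usual goal-directed one. Whenever several variables could serve as head variable, one of them is drawn uniformly at random. We write $\pr(A)$ for the probability that a finite term results. Generators of well-typed test programs elaborate on this procedure, with size bounds and backtracking~\cite{PCRH11}.

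The question comes from the work of Esp\'{\i}rito Santo, Matthes and Pinto~\cite{ESMP13,ESMP16}. They represent all runs of the search, the infinite ones included, by a single expression in which formal sums stand for the choice points. In~\cite{ESMP16} they decide inhabitation by reading these sums as disjunctions, and count inhabitants by reading them as additions. Reading them as \emph{averages} gives $\pr$. Their representation also isolates the operation on which the answer turns out to depend. This is \emph{co-contraction}, the change in the search space caused by a further copy of a hypothesis that is already available. Co-contraction affects neither the existence of inhabitants nor the finiteness of their number, and the decision procedures of~\cite{ESMP16} rely on this. But it does change averages. So we ask: which sequences are of the form
\[
\pr(B\impl C),\quad \pr(B\impl B\impl C),\quad \pr(B\impl B\impl B\impl C),\quad\ldots\ ?
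\]

One could expect a tame answer. Positivity of $\pr(A)$ is inhabitation, which is {\sf PSPACE}-complete~\cite{Sta79}. If copies of a hypothesis are identified, the search is a branching process with finitely many kinds of individuals, and its probability of success is algebraic. The numbers of copies add only a weak form of memory: along a branch they never decrease, and once positive they have no influence on which types can be selected.

Nevertheless, every sequence occurs that is not excluded by two elementary observations (Theorem~\ref{thm:main}). The sequence must be effectively approximable from below and, unless it vanishes, bounded below by an inverse polynomial. For instance, there are $B$ and $C$ such that the search with $n$ copies of $B$ succeeds almost surely when $n$ is prime, and with probability Chaitin's $\Omega$ otherwise. To our knowledge, even the decidability of ``$\pr(A)=1$'' has not been considered before.

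Section~\ref{sec:background} fixes the notions, and Section~\ref{sec:decidable} treats the decidable cases. In Section~\ref{sec:computing} we show that accumulating copies of hypotheses suffices for reliable computation. In Section~\ref{sec:prescribing} the search is made to compensate for its own errors. This yields the characterization, and with it the undecidability results (Corollary~\ref{cor:universal}). Related work on probabilistic machines is discussed in Section~\ref{sec:final}.

\section{Background}\label{sec:background}

We first recall solution spaces and some computability theory, and then introduce the probability of success.

\subsection{Solution spaces}

Types are given by $A,B,C::=p\mid A\impl B$, with $p,q,o$ ranging over atoms. Every type has the form $\vec A\impl p$, and $p$ is its \emph{target}. We write $B^n\impl C$ for $B\impl\cdots\impl B\impl C$ with $n$ copies of $B$. The \emph{rank} is defined by $\rk(p)=0$ and $\rk(A\impl B)=\max(1+\rk(A),\rk(B))$.

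A context $\Gamma$ is a finite set of declarations $x:A$ of distinct variables; several variables may have the same type. An \emph{inhabitant} of a sequent $\sigma=(\seq\Gamma A)$ is an $\eta$-long $\beta$-normal term of type $A$ in context $\Gamma$, up to $\alpha$-equivalence. We identify $A$ with the sequent $\seq\emptyset A$. The \emph{solution space} of a sequent is the possibly infinite expression
\[
\Sol(\seq\Gamma{\vec A\impl p})=\lambda\vec x:\vec A.\sum_{(y:\vec B\impl p)\in\Delta}y\langle\Sol(\seq\Delta{B_j})\rangle_j,
\qquad \Delta:=\Gamma,\vec x:\vec A .
\]
Its \emph{members} are obtained by keeping one summand of each sum encountered, starting from the root. The finite members are exactly the inhabitants~\cite{ESMP13,ESMP16}. If $\sigma'$ arises from an atomic sequent $\sigma$ by declaring more variables of types already in the context, then $\Sol(\sigma')$ is the co-contraction $[\sigma'/\sigma]\Sol(\sigma)$ of~\cite{ESMP16}: summands are repeated with the new variables as heads.

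A type is \emph{non-branching} if it is generated by $G$ in the grammar
\[
G::=H_1\impl\cdots\impl H_m\impl p\quad(m\geq0),\qquad H::=p\mid G\impl p .
\]
In the solution space of such a type, every variable has at most one argument.

\subsection{Left-c.e.\ reals}

A real is \emph{left-c.e.}\ if it is the limit of a computable nondecreasing sequence of rationals. A family $(\alpha_n)_n$ is \emph{uniformly left-c.e.}\ if there is a computable rational function value $\alpha_{n,s}$ for all $n,s$, nondecreasing in $s$, with $\alpha_n=\lim_s\alpha_{n,s}$. All computable reals are left-c.e., and so is the uncomputable number $\Omega$~\cite{DH10}.

Let $(\varphi_e)_e$ be a standard enumeration of the binary partial computable functions. We use two classical facts. From $e$ one can compute a counter machine for $\varphi_e$~\cite{Min67}. For each ternary partial computable $\psi$ there is an $e$ with $\varphi_e=\psi(e,\cdot,\cdot)$; this is Kleene's recursion theorem~\cite{Rog67}.

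\subsection{The probability of success}

\begin{definition}[Random search]
The random search for $\sigma$ descends $\Sol(\sigma)$ and keeps, at each sum it meets, one summand chosen uniformly and independently. It \emph{succeeds} if it meets no empty sum and the result is finite. The probability of success is $\pr(\sigma)$.
\end{definition}

Thus $\pr(\sigma)=\sum_t\wt(t)$, where $t$ ranges over the inhabitants of $\sigma$. The weight $\wt(t)$ has a factor $1/\nu$ for each occurrence of a head variable in $t$, with $\nu$ the number of summands from which it was chosen.

\begin{lemma}[Basic properties]\label{lem:basic}\quad
\begin{enumerate}
\item The family $(\pr(\sigma))_\sigma$ is uniformly left-c.e., and $\pr(\sigma)>0$ iff $\sigma$ is inhabited.
\item $\pr$ is the least nonnegative solution of
\begin{equation}\label{eq:pr}
\pr(\seq\Gamma{\vec A\impl p})=\frac1\nu\sum_{(y:\vec B\impl p)\in\Delta}\ \prod_j\pr(\seq\Delta{B_j}),
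\end{equation}
where $\Delta=\Gamma,\vec x:\vec A$, the number of summands is $\nu$, and the value is $0$ if $\nu=0$.
\item For all $B,C$, either $\pr(B^n\impl C)=0$ for all $n\geq1$, or there is a $d$ with $\pr(B^n\impl C)\geq(n+1)^{-d}$ for all $n\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The inhabitants can be enumerated together with their weights, which are positive rationals.

2. The right-hand side is monotone and continuous. Its $i$-th iterate on the zero function is the total weight of the inhabitants in which head variables are nested at most $i$ deep.

3. If some $B^n\impl C$ is inhabited, then $B\impl C$ has an inhabitant $t$, by identifying variables. Let $t$ have $j$ occurrences of head variables. Adding $n-1$ vacuous abstractions gives an inhabitant of $B^n\impl C$. Each number $\nu$ of summands grows to at most $\nu+n-1\leq\nu n$, so $\pr(B^n\impl C)\geq\wt(t)n^{-j}$. Take $d\geq j+\log_2(1/\wt(t))$.
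\end{proof}

As an example, consider $((p\impl p)\impl p)\impl(q\impl p)\impl p$, which is non-branching and of rank~3. With $m$ variables of type $p$ in the context, the goal $p$ has $m+2$ alternatives. One adds a variable of type $p$, one leads to the empty sum for $q$, and the others end the search successfully. This state is reached with probability $1/(m+1)!$. Hence the probability of success is $1-\sum_{m\geq0}1/(m+2)!=3-\mathrm e$, a transcendental number.

\section{Decidable cases}\label{sec:decidable}

The two propositions of this section are applications of known methods. They show what the later construction has to use.

Let $\pr^\circ(\sigma)$ be the probability of success when each choice is uniform among the eligible \emph{types} in the context, any variable of the chosen type being taken as head. This search ignores co-contraction. It corresponds to the total discharge convention, under which inhabitants are generated by a context-free grammar~\cite{TAH96}, and it is a branching process of the kind analyzed in~\cite{EY09}.

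\begin{proposition}[Search without co-contraction]\label{prop:algebraic}
For every type $A$, the number $\pr^\circ(A)$ is algebraic, and its comparison with a rational is decidable. The same holds for $\pr(A)$ if $\rk(A)\leq2$.
\end{proposition}
\begin{proof}
The value $\pr^\circ(\sigma)$ depends only on the goal and on the set of types in the context. By the subformula property, the analogue of~\eqref{eq:pr} is a finite polynomial system with rational coefficients. Its least nonnegative solution is first-order definable in the ordered field of reals, so both claims follow from quantifier elimination~\cite{Tar51}. If $\rk(A)\leq2$, the context does not change after the initial abstractions, so~\eqref{eq:pr} is itself a finite system.
\end{proof}

\begin{proposition}[Non-branching types of rank 3]\label{prop:three}
Given a non-branching $A$ with $\rk(A)\leq3$, one can compute $\pr(A)$ to any precision and decide whether $\pr(A)=1$.
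\end{proposition}
\begin{proof}
Only atomic hypotheses are ever added. This gives a uniform lower bound on the chance of a quick success from any inhabited sequent that is met. For details, see the appendix.
\end{proof}

\section{Computing by co-contraction}\label{sec:computing}

At rank 4 the search can accumulate copies of a hypothesis $q\impl p$, and so change the odds of passing from goal $p$ to goal $q$. We describe this ability by a small programming language, and then program in that language.

\subsection{Urn programs}

\begin{definition}[Urn program]
An urn program has finitely many \emph{registers}, holding integers $\geq2$, and finitely many labelled instructions of the forms in the left column of Fig.~\ref{fig:urn}. One label $\ell_0$ is initial. The test $\coin(x)$ is true with probability $1/x$, using fresh randomness and the current value of $x$.
\end{definition}

A register cannot be decreased or reset, and it can be inspected only through its coin. Since the values are at least 2, every finite path from $\ell_0$ in the flowchart is followed with positive probability.

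\begin{figure}[tb]
\caption{Instructions and their hypotheses, for register values $v$}\label{fig:urn}
\[
\begin{array}{l|l}
\ell:\ \kw{halt} & p_\ell\\[.5ex]
\ell:\ \kw{goto}\ \ell' & p_{\ell'}\impl p_\ell\\[.5ex]
\ell:\ \kw{if}\ \coin(x)\ \kw{goto}\ \ell'\ \kw{else}\ \ell'' &
 p_{\ell'}\impl p_\ell,\ \text{ and $v(x)-1$ copies of } F_\ell:=p_{\ell''}\impl p_\ell\\[.5ex]
\ell:\ \inc(x);\ \kw{goto}\ \ell' & (F_{\ell_1}\impl\cdots\impl F_{\ell_j}\impl p_{\ell'})\impl p_\ell,\\
 &\quad\text{where $\ell_1,\ldots,\ell_j$ label all the tests of $x$}
\end{array}
\]
\end{figure}

Take an atom $p_\ell$ for each label. Given register values $v$, let $\Gamma_v$ declare one variable for each hypothesis that Fig.~\ref{fig:urn} associates with an instruction of the program.

\begin{lemma}[Programs as sequents]\label{lem:encoding}
The random search for $\seq{\Gamma_v}{p_\ell}$ is, up to names of variables, the run of the program from label $\ell$ and values $v$. In particular, $\pr(\seq{\Gamma_v}{p_\ell})$ is the probability that this run halts.
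\end{lemma}
\begin{proof}
The hypotheses with target $p_\ell$ are exactly those of instruction $\ell$. For \kw{halt} the search succeeds, and for \kw{goto} it moves to $p_{\ell'}$. For a test there are $v(x)$ alternatives, one leading to $p_{\ell'}$ and the others to $p_{\ell''}$, in the same context. For $\inc(x)$ the only alternative leads to $p_{\ell'}$ and adds one copy of each $F_{\ell_i}$. The resulting context is $\Gamma_{v'}$, where $v'$ is $v$ with $x$ increased by one.
\end{proof}

All these hypotheses have rank at most 3 and are generated by $H$ in the grammar of non-branching types.

\subsection{Simulating counters}

A \emph{counter program} $M$ is a finite flowchart over counters $c_1,\ldots,c_r$, which hold natural numbers and are initially $0$. It has two integer parameters $a,k\geq2$. Its instructions are:
\begin{itemize}
\item increment $c_i$;
\item branch on whether $c_i=0$, and decrement $c_i$ if it is not;
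\item branch on $\coin(z)$, where $z$ is $a$, $k$ or $2$;
\item \kw{accept} and \kw{reject}.
\end{itemize}
Let $\acc(a,k)$ be the probability of acceptance, and $\acc^-(a,k)$ that of acceptance within $k^9$ steps.

We build an urn program $\widehat M$ that simulates $M$ again and again, with $k$ increased each time. Its registers are $a$, $k$, one with constant value $2$, a \emph{unit} $u$, and \emph{work registers} $x_i,x_i',y_i,y_i'$ for $1\leq i\leq r$. The counter $c_i$ will be represented by
\[
x_i/y_i\approx u^{2c_i},
\]
so that incrementing and decrementing both amount to making a register larger.

For a monomial $m$ in the registers, $\coin(m)$ tosses a coin for each factor and is true if all of them are. This has probability $1/m$. For a list $X$ of registers we define the following macros:
\[
\begin{array}{lcl}
\pump(X;m)&:=&\kw{repeat}\ \text{increment each register in $X$}\ \kw{until}\ \coin(m)\\[.5ex]
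\mult(x)&:=&\pump(x';xu);\ \pump(x;x'u)\\[.5ex]
\zero(x,y)&:=&\kw{loop}\ \kw{if}\ \coin(x)\ \text{answer yes}\ \kw{else if}\ \coin(yu)\ \text{answer no}
\end{array}
\]
If no register of $X$ occurs in $m$, then $\pump(X;m)$ adds to each of them the same geometric random variable $g\geq1$ of mean $m$. By the union bound and by Markov's inequality, respectively,
\begin{equation}\label{eq:geom}
\mathbb P(g\leq m/b)\leq1/b\qquad\text{and}\qquad\mathbb P(g\geq mb)\leq1/b\qquad(b\geq1).
\end{equation}

Let $w$ be the product of all work registers, and put $N:=k^{13}$ and $L:=k^{15}$. The program $\widehat M$ consists of the following \emph{round}.
\begin{enumerate}
\item[(R1)] $\pump(u;\,uwL^2k^2)$.
\item[(R2)] $\pump(x_1,y_1,\ldots,x_r,y_r;\,uk^2)$.
\item[(R3)] Follow the flowchart of $M$. Before each instruction, toss the \emph{timeout} $\coin(k^{11})$, and go to (R4) if it is true. For an increment of $c_i$, run $\mult(x_i)$. For a test of $c_i$, branch on $\zero(x_i,y_i)$, and run $\mult(y_i)$ if the answer is no. Toss the coins of $M$ as they stand. For \kw{accept}, halt. For \kw{reject}, go to (R4).
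\item[(R4)] Increment $k$ and start the next round.
\end{enumerate}
In (R1) the monomial contains the register being pumped. This makes $u$ exponentially large, so large that it dominates both the imprecision of the multiplications and whatever earlier rounds left in the work registers. Notice that $a$ is never incremented, and that it has as many test instructions in $\widehat M$ as in $M$.

\begin{proposition}[Simulation]\label{prop:sim}
Start a round of $\widehat M$ with any values $\geq2$ in $a$, $k$, $u$ and the work registers. Let $\theta$ be the probability of halting in this round.
\begin{enumerate}
\item Almost surely the round halts or reaches {\rm(R4)}.
\item $\acc^-(a,k)-8/k^2\leq\theta\leq\acc(a,k)+8/k^2$.
\item If every path from the start of $M$ to \kw{accept} takes the true branch of a test $\coin(a)$, then $\theta\leq k^{11}/a$.
\end{enumerate}
\end{proposition}
\begin{proof}
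1. The loop (R1) ends almost surely because $\sum_j1/(jwL^2k^2)$ diverges. Each other pump and each zero test has a constant positive chance of ending at each iteration. The timeouts leave only finitely many simulated instructions, almost surely.

3. A $j$-th instruction is simulated with probability at most $(1-k^{-11})^j$. Given this, it is a true $\coin(a)$ with probability at most $1/a$. Whatever errors occur, (R3) follows a path in the flowchart of $M$, so halting requires such an instruction. Now sum over $j\geq1$.

2. Couple the round with a run of $M$ by letting the coin instructions of $M$ and their copies in (R3) read the same random sequences. All other tosses are independent of these. We bound the probabilities of four kinds of mishap, counting each only when none has occurred before.

\emph{(i) After {\rm(R1)}, $u\leq\exp(wL^2)$.} Each value of $u$ is tested at most once, so the probability is at most
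\[
\sum_{2\leq j\leq\exp(wL^2)}\frac1{jwL^2k^2}\leq\frac1{k^2}.
\]
Put $D:=2(2L)^{2N}$. We have $\ln(LD)=(2N+1)\ln(2L)\leq3NL\leq L^2$. So, without this mishap, $u$ exceeds every work register and
\begin{equation}\label{eq:unit}
u\geq LD .
\end{equation}

\emph{(ii) The amount $g$ added in {\rm(R2)} is at most $u$.} By~\eqref{eq:geom} the probability is at most $1/k^2$. Otherwise all $x_i,y_i$ lie in $[g,2g]$ after (R2), while $x_i',y_i'\leq g$. Hence
\[
1/2\leq x_i/y_i\leq2,\qquad x_i'\leq x_i,\qquad y_i'\leq y_i .
\]

\emph{(iii) One of the first $2N$ pumps of {\rm(R3)}, with monomial of value $m$, adds an amount outside $[m/L,mL]$.} By~\eqref{eq:geom} the probability is at most $2N\cdot2/L=4/k^2$. Suppose this does not happen, and consider $\mult(x)$ started with $x'\leq x$. The new values $\bar x'$ and $\bar x$ satisfy, in turn,
\[
x\leq xu/L\leq\bar x'\leq2Lxu,\qquad\bar x'\leq\bar x'u/L\leq\bar x\leq2L\bar x'u ,
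\]
where we used $u\geq L$. So the inequality $x'\leq x$ is restored, and $x$ is multiplied by $u^2$ up to a factor $(2L)^2$ in either direction. Therefore, during the first $N$ instructions and as long as all zero tests have been answered correctly, the counters of the coupled run satisfy
\begin{equation}\label{eq:invariant}
u^{2c_i}/D\leq x_i/y_i\leq Du^{2c_i}.
\end{equation}

\emph{(iv) A zero test among the first $N$ instructions is answered incorrectly.} Put $\xi=1/x_i$ and $\eta=1/(y_iu)$. An iteration of $\zero(x_i,y_i)$ gives an answer with probability $\xi+\eta-\xi\eta\geq\max(\xi,\eta)$. Hence the answer is yes with probability at most $\xi/\eta$, and no with probability at most $\eta/\xi$. If $c_i=0$, then $\eta/\xi=x_i/(y_iu)\leq D/u$ by~\eqref{eq:invariant}. If $c_i\geq1$, then $\xi/\eta=y_iu/x_i\leq D/u$. By~\eqref{eq:unit}, the mishap has probability at most $N/L=1/k^2$.

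Thus, except with probability $7/k^2$, the round follows the coupled run for $N$ steps, or until that run stops or a timeout is true. The first $N$ timeouts are all false with probability at most $k^{11}/N=1/k^2$. Outside these events, halting implies that $M$ accepts, which gives the upper bound. One of the first $k^9$ timeouts is true with probability at most $1/k^2$. Outside this event and the mishaps, acceptance within $k^9\leq N$ steps implies halting, which gives the lower bound.
\end{proof}

Since the proposition holds for arbitrary initial values, an error in one round has no effect on the estimates for later rounds.

\subsection{Following a schedule}

A \emph{schedule} $U$ is a deterministic counter machine that never stops. It receives an input $a$ in one counter, the others being $0$, and it has an additional instruction that outputs the content of a designated counter. We require that there is no output during the first $a$ steps. Put
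\[
f_U(a,k):=\begin{cases}2^{-i}&\text{if step $k$ of $U$ on input $a$ outputs $i$,}\\0&\text{if that step is not an output.}\end{cases}
\]

\begin{proposition}[Scheduled halting]\label{prop:schedule}
There is an integer $\kappa\geq1$ with the following property. From any schedule $U$ one can compute a counter program $M_U$, with exactly one instruction $\coin(a)$, such that the probability $\theta$ of halting in a round of $\widehat{M_U}$, started as in Proposition~\ref{prop:sim}, satisfies
\[
|\theta-f_U(a,k)|\leq\kappa/k^2\qquad\text{and}\qquad\theta\leq k^{11}/a .
\]
\end{proposition}
\begin{proof}
The program $M_U$ estimates $a$ and $k$ by sampling their coins. If it finds $a\leq k$, it runs $U$ for $k$ steps. For the estimates, see the appendix.
\end{proof}

It matters below that $\kappa$ does not depend on $U$.

\section{Prescribing the probability of success}\label{sec:prescribing}

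The errors of the simulation contribute to the probability of halting, and we have no formula for their contribution. We therefore let the schedule compute how much probability has been spent so far, and release more only when there is room for it.

Put $k_0:=4\kappa^2+1$. Let $P_U(a)$ be the program $\widehat{M_U}$ started with a given $a\geq2$, with $k=k_0$, and with $2$ in all other registers. We number its rounds by the value of $k$. Let $h_k$ be the probability that it halts in round $k$, and $r_k$ the probability that it reaches this round. Write
\[
\hp_U(a,K):=\sum_{k_0\leq k\leq K}h_k,\qquad\hp_U(a):=\sum_{k\geq k_0}h_k .
\]
By Propositions~\ref{prop:sim}.1 and~\ref{prop:schedule}, for $k\geq k_0$,
\begin{equation}\label{eq:rounds}
r_k=1-\hp_U(a,k-1),\qquad|h_k-r_kf_U(a,k)|\leq\kappa/k^2,\qquad h_k\leq k^{11}/a .
\end{equation}

\begin{lemma}[Finitely many rounds]\label{lem:finite}\quad
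\begin{enumerate}
\item Given $U$, $a$ and $K$, the number $\hp_U(a,K)$ can be computed to any precision.
\item If $U$ has no output during its first $K$ steps on input $a$, then $\hp_U(a,K)\leq a^{-1/26}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are trivial for $K<k_0$, so let $K\geq k_0$.

1. By enumerating finite runs, we approximate both $\hp_U(a,K)$ and $r_{K+1}$ from below. These two numbers add up to $1$.

2. For $k_0\leq k\leq K$, the two bounds in~\eqref{eq:rounds} give
\[
h_k\leq(\kappa/k^2)^{25/26}(k^{11}/a)^{1/26}\leq\kappa k^{-3/2}a^{-1/26}.
\]
Moreover, $\sum_{k\geq k_0}k^{-3/2}\leq2/\sqrt{k_0-1}=1/\kappa$.
\end{proof}

\begin{proposition}[Exact halting probabilities]\label{prop:exact}
Let $(\beta_a)_{a\geq2}$ be uniformly left-c.e., with $a^{-1/26}\leq\beta_a\leq1$. There is a schedule $U$ with $\hp_U(a)=\beta_a$ for all $a\geq2$.
\end{proposition}
\begin{proof}
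Let $\beta_{a,s}$ be computable rationals, nondecreasing in $s$, with limit $\beta_a$. From an index $e$ we can compute the following schedule $U_e$. On input $a$, it first spends at least $a$ steps without output. It then goes through \emph{stages} $s=1,2,\ldots$\,. In stage $s$ it computes $\varphi_e(a,s)$, and outputs the result if this is positive.

Define a partial computable function $\psi(e,a,s)$, for $a\geq2$ and $s\geq1$, as follows. Run $U_e$ on $a$ until stage $s$ begins, and let $K_s$ be $s$ plus the number of steps made. By Lemma~\ref{lem:finite}.1, compute a rational $\gamma_s$ with $|\gamma_s-\hp_{U_e}(a,K_s)|\leq1/s$. If
\begin{equation}\label{eq:room}
\gamma_s+(\kappa+2)/s\leq\beta_{a,s},
\end{equation}
return the least $i\geq1$ with $2^{-i}\leq1/s$; note that $2^{-i}\geq1/(2s)$. Otherwise return $0$.

By the recursion theorem, fix $e$ with $\varphi_e=\psi(e,\cdot,\cdot)$. Put $U:=U_e$ and fix $a$. Lemma~\ref{lem:finite}.1 applies to every schedule, so $\psi(e,a,s)$ is defined as soon as stage $s$ begins. By induction on $s$, every stage begins and ends.

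\emph{We show $\hp_U(a)\leq\beta_a$.} Fix $K$. If there is no output during the first $K$ steps, then $\hp_U(a,K)\leq a^{-1/26}\leq\beta_a$ by Lemma~\ref{lem:finite}.2. Otherwise let $s$ be the last stage with an output during these steps, so that~\eqref{eq:room} holds. The outputs of earlier stages occur before step $K_s$. Hence at most one $k$ with $K_s<k\leq K$ has $f_U(a,k)\neq0$, and for it $f_U(a,k)\leq1/s$. By~\eqref{eq:rounds} and $K_s\geq s$,
\[
\hp_U(a,K)\leq\hp_U(a,K_s)+\frac1s+\sum_{k>K_s}\frac\kappa{k^2}\leq\gamma_s+\frac{\kappa+2}s\leq\beta_a .
\]
Now let $K$ tend to infinity.

\emph{We show $\hp_U(a)\geq\beta_a$.} Suppose $\hp_U(a)<\beta_a$. Since $\gamma_s\leq\hp_U(a)+1/s$, condition~\eqref{eq:room} holds for all large $s$. Each of these stages contributes at least $1/(2s)$ to $\sum_kf_U(a,k)$, so this series diverges. Also $r_k\geq1-\hp_U(a)>0$ for all $k\geq k_0$. By~\eqref{eq:rounds}, the series $\sum_kh_k$ diverges as well, which is absurd.
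\end{proof}

We can now answer the question of the introduction.

\begin{theorem}[Characterization theorem]\label{thm:main}
Let $(\alpha_n)_{n\geq1}$ be a sequence in $[0,1]$ that is not identically zero. The following are equivalent.
\begin{enumerate}
\item There are types $B,C$ with $\pr(B^n\impl C)=\alpha_n$ for all $n\geq1$.
\item The sequence is uniformly left-c.e., and there is a $d$ with $\alpha_n\geq(n+1)^{-d}$ for all $n\geq1$.
\end{enumerate}
In this case one can take $B$ of the form $q\impl p$ and $C$ of rank at most $4$, in such a way that, for all $n\geq1$, every sequent met in the search for $B^n\impl C$ is inhabited and $\pr^\circ(B^n\impl C)=1$. If condition~2 holds with $d=1/26$, then $C$ can also be taken non-branching.
\end{theorem}
\begin{proof}
That 1 implies 2 is Lemma~\ref{lem:basic}.

Assume 2, first with $d=1/26$. Apply Proposition~\ref{prop:exact} to $\beta_a:=\alpha_{a-1}$. The program $\widehat{M_U}$ tests $a$ at a single label $\ell$; put $B:=F_\ell$. Let $v$ be the initial register values of $P_U(n+1)$. Then $\Gamma_v$ consists of $n$ copies of $B$ and of a list $\vec H$ of hypotheses that does not depend on $n$. Put $C:=\vec H\impl p_{\ell_0}$, which is non-branching and of rank at most 4. By Lemma~\ref{lem:encoding},
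\[
\pr(B^n\impl C)=\pr(\seq{\Gamma_v}{p_{\ell_0}})=\hp_U(n+1)=\alpha_n .
\]

Every finite path from $\ell_0$ in the flowchart has positive probability, and rounds end almost surely. So every reachable label has a path to \kw{halt} or back to $\ell_0$. Since $\alpha_n>0$, there is a path from $\ell_0$ to \kw{halt}. Thus every reachable label has a path to \kw{halt}. This path can be followed from any register values, so every sequent met is inhabited. Further, the set of types in the context does not change after the initial abstractions. Hence the search defining $\pr^\circ$ is a finite Markov chain on the labels, with positive probability on each edge of the flowchart. It reaches \kw{halt} almost surely.

For arbitrary $d$, choose a positive integer $m\geq26d$. The sequence $(\alpha_n^{1/m})_n$ is uniformly left-c.e.\ and bounded below by $(n+1)^{-1/26}$. Let $B$ and $\vec H$ be constructed for it as above. With a fresh atom $o$, put
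\[
C:=\vec H\impl(p_{\ell_0}^{\,m}\impl o)\impl o .
\]
The goal $o$ has a single alternative, which starts $m$ independent searches for $p_{\ell_0}$. The new hypothesis is never eligible in them, so each succeeds with probability $\alpha_n^{1/m}$. Hence $\pr(B^n\impl C)=\alpha_n$. The claims on rank, inhabitation and $\pr^\circ$ carry over.
\end{proof}

The zero sequence is realized by taking distinct atoms for $B$ and $C$. For the types constructed in the theorem, the search can fail only by producing an infinite member of the solution space. So neither backtracking from empty sums nor discarding uninhabited alternatives beforehand would change the probabilities.

\begin{corollary}[A universal family]\label{cor:universal}
There are a type $B=q\impl p$ and a non-branching type $C$ of rank at most $4$ such that the types $A_n:=B^n\impl C$, for $n\geq1$, have the following properties.
\begin{enumerate}
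\item The numbers $\pr(A_n)$ are exactly the left-c.e.\ reals in $(0,1]$.
\item The set $\{n\mid\pr(A_n)=1\}$ is $\Pi^0_2$-complete.
\item For no $\varepsilon<1/2$ is there an algorithm computing from $n$ a rational within $\varepsilon$ of $\pr(A_n)$.
\end{enumerate}
In particular, the success probabilities of simple types are exactly the left-c.e.\ reals in $[0,1]$.
\end{corollary}
\begin{proof}
Let $\rho_e$ be the supremum of the $e$-th computably enumerable set of rationals in $[0,1]$, with $\sup\emptyset=0$. For $n=2^e(2j+1)$ put
\[
\alpha_n:=\max\bigl(\rho_e,(n+1)^{-1/26}\bigr),
\]
and apply Theorem~\ref{thm:main}.

1. Every positive left-c.e.\ real that is at most $1$ is some $\rho_e$, and $\alpha_n=\rho_e$ when $j$ is large. The converse is clear.

2. The set is $\Pi^0_2$ by Lemma~\ref{lem:basic}.1. Given a computably enumerable set $W$, we can compute an index $e$ of $\{1-1/i\mid i\geq1,\ W\text{ has at least $i$ elements}\}$. Then $\alpha_{2^e}=1$ iff $W$ is infinite, and this is a $\Pi^0_2$-complete property~\cite{Rog67}.

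3. We may assume that $\varepsilon$ is rational. Given a Turing machine, compute $e$ such that $\rho_e=1$ if it halts and $\rho_e=0$ otherwise. Take $n=2^e(2j+1)$ with $(n+1)^{-1/26}<1-2\varepsilon$. A rational within $\varepsilon$ of $\alpha_n$ is at least $1-\varepsilon$ iff the machine halts.
\end{proof}

By Proposition~\ref{prop:three}, each of the three items fails for every non-branching family of rank at most 3.

\section{Final Remarks}\label{sec:final}

After their initial abstractions, the solution spaces of the types $A_n$ are all co-contractions of a single solution space. The predicates of inhabitation and finiteness studied in~\cite{ESMP16} cannot distinguish them, and neither can $\pr^\circ$. Yet the uniform choice of head variables gives them every positive left-c.e.\ probability. In particular, no algorithm on the finitary representations of~\cite{ESMP16} can approximate $\pr$ in the way that the counting function there computes the number of inhabitants.

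Undecidability of almost-sure termination is known for models with more direct access to their memory. It is $\Pi^0_2$-complete for general probabilistic programs~\cite{KK15}. It is undecidable for probabilistic recursion schemes of order 2, by a reduction from Hilbert's tenth problem~\cite{KDG20}; there a given recursive program is evaluated, whereas here only a type is given. The closest machine model we know is that of Finkel, Haddad and Ye~\cite{FHY23}. By repeated weak simulations of a counter machine, they prove that decisiveness is undecidable for probabilistic Petri nets with polynomial weights. (Decisiveness means that, almost surely, the target is reached or becomes unreachable.) Their simulation removes tokens from its counter places. An urn program is such a net with affine weights, in which nothing except the control token is ever consumed. For our programs, decisiveness with respect to \kw{halt} is almost-sure halting. So Corollary~\ref{cor:universal} strengthens their result, in the case of upward-closed targets, to $\Pi^0_2$-completeness for one fixed net of this restricted form.

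Several of our ingredients have precedents. Comparing quantities by a contest between coins goes back to Freivalds~\cite{Fre81}, and zero tests with summable errors are used for chemical reaction networks in~\cite{SCWB08}. The correspondence between left-c.e.\ reals and halting probabilities of prefix-free machines is classical, as is the use of the recursion theorem to control such probabilities~\cite{DH10}. What we add is a simulation that needs neither decrements nor resets and recovers from any error, together with the exact control of the probability for every multiplicity of a single hypothesis.

We have not settled the case of branching types of rank 3, where the argument of Proposition~\ref{prop:three} does not apply. Nor have we tried to minimize the number of atoms, which is a fixed but large constant in Corollary~\ref{cor:universal}. It would be interesting to know whether $\pr$ is computable on the types built from a single atom.

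\appendix
\section{Proofs}

\noindent\textbf{Proposition~\ref{prop:three}.}
\emph{Given a non-branching $A$ with $\rk(A)\leq3$, one can compute $\pr(A)$ to any precision and decide whether $\pr(A)=1$.}
\begin{proof}
We show that the search is a decisive Markov chain in the sense of~\cite{ABM07}, with explicit bounds. Its states are the atomic sequents reached after the abstractions. Let $A$ have $b$ atoms, and let the initial abstractions declare $h$ variables. By the bound on the rank, all later declarations are atomic.

The \emph{profile} of a state is its goal together with the set of atoms declared in its context. There are at most $R:=b2^b$ profiles. The profile determines whether immediate success is possible, and which profiles can come next. Call a state \emph{live} if it is inhabited. This is a reachability property in the finite graph of profiles. Since the search does not branch, a state with a live successor is live.

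Consider a shortest successful run from a live state. It repeats no profile, so it has at most $R$ steps. Before its last step no atomic hypothesis is eligible, since otherwise it could be shortened. So each of these steps is a choice among at most $h$ alternatives. At the last step there are $m\geq1$ eligible atomic hypotheses and at most $h$ others. An atomic one is chosen with probability at least $m/(m+h)\geq1/(h+1)$. Thus, from any live state, the search succeeds within $R$ steps with probability at least $\delta:=(h+1)^{-R}$.

It follows that the search is still running in a live state after $jR$ steps with probability at most $(1-\delta)^j$. The probability of success within $jR$ steps is a computable rational, and it differs from $\pr(A)$ by at most this amount. It also follows that $\pr(A)=1$ iff all reachable states are live, which can be checked on the graph of profiles.
\end{proof}

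\noindent\textbf{Proposition~\ref{prop:schedule}.}
\emph{There is an integer $\kappa\geq1$ such that, from any schedule $U$, one can compute a counter program $M_U$ with exactly one instruction $\coin(a)$, for which every round of $\widehat{M_U}$ satisfies $|\theta-f_U(a,k)|\leq\kappa/k^2$ and $\theta\leq k^{11}/a$.}
\begin{proof}
The program $M_U$ has two parts. In the first part it executes, once for $z=k$ and once for $z=a$, with fresh counters $V_z$ and $T_z$:
\[
\begin{array}{l}
\kw{repeat}\\
\qquad V_z:=V_z+1;\quad\kw{repeat}\ T_z:=T_z+1\ \kw{until}\ \coin(z)\\
\kw{until}\ \coin(k^6);\\
\hat z:=\lfloor T_z/V_z+1/2\rfloor .
\end{array}
\]
In the second part it rejects if $\hat a>\hat k$. Otherwise it runs $U$ on input $\hat a$ for $\hat k$ steps, counting them down in a separate counter. It rejects unless the last of these steps is an output. If the output is $i$, it tosses $\coin(2)$ $i$ times, and accepts iff all tosses are true.

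There is exactly one instruction $\coin(a)$, and every path to \kw{accept} takes its true branch. So Proposition~\ref{prop:sim}.3 gives $\theta\leq k^{11}/a$.

\emph{Accuracy.} The final value of $V_z$ is geometric with mean $k^6$, so $\mathbb P(V_z\leq k^4)\leq1/k^2$. Given $V_z$, the final value of $T_z$ is a sum of $V_z$ independent geometric variables with mean $z$ and variance at most $z^2$. By Chebyshev's inequality and $k\geq2$,
\[
\mathbb P\Bigl(\Bigl|\frac{T_z}{V_z}-z\Bigr|\geq\frac z{2k+2}\Bigm|V_z\Bigr)\leq\frac{(2k+2)^2}{V_z}\leq\frac{9k^2}{V_z}.
\]
So, except with probability $20/k^2$, we have $|T_z/V_z-z|<z/(2k+2)$ for both values of $z$. Assume this. If $z\leq k$, the error is less than $1/2$, and $\hat z=z$. If $z\geq k+1$, then $T_z/V_z>z(2k+1)/(2k+2)\geq k+1/2$, and $\hat z>k$. Hence the second part accepts with probability exactly $f_U(a,k)$; for $a>k$ this uses $f_U(a,k)=0$. Therefore
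\[
|\acc(a,k)-f_U(a,k)|\leq20/k^2 .
\]

\emph{Running time.} We have $1\leq V_z\leq T_z$ and $1\leq\hat z\leq T_z$. The sampling takes $O(T_z)$ steps, and so does the computation of $\hat z=\lfloor(2T_z+V_z)/(2V_z)\rfloor$ by repeated subtraction. Each step of $U$ costs a bounded number of steps of $M_U$, and the output $i$ is at most $\hat a+\hat k$. Thus $M_U$ makes at most $c(T_k+T_a)$ steps, for an integer $c$ that does not depend on $U$. If $a\leq k$, the expectation of this bound is $c(k+a)k^6\leq2ck^7$. By Markov's inequality, $\acc^-(a,k)\geq\acc(a,k)-2c/k^2$, and so
\[
\acc^-(a,k)\geq f_U(a,k)-(20+2c)/k^2 .
\]
If $a>k$, the last inequality is trivial, because $f_U(a,k)=0$. Proposition~\ref{prop:sim}.2 now gives the claim with $\kappa:=28+2c$.
\end{proof}

\end{document}
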